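# Optimal Smoothness Estimates for Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence guarantees for deep networks rest on smoothness estimates that add one term per layer. We determine how far these estimates can be improved. For every activation function, depth and sequence of weight bounds, we compute the worst-case smoothness with respect to the input within a factor of 4. We also prove matching bounds for the smoothness with respect to the parameters. The sum over layers must be replaced by a norm that depends on the activation. It remains a sum for ELU, becomes a Euclidean norm for tanh and batch-normalization, and becomes a maximum for soft-plus. In particular, a soft-plus network whose weights have operator norm at most one is 1/2-smooth in its input, at any depth and width. For tanh networks of depth $\tau$, a two-point classification problem shows that the largest safe step-size of gradient descent is of order $\tau^{-3/2}$.

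## 1 Introduction

The step-size and the convergence rate of gradient descent are governed by the smoothness of the objective, that is, the Lipschitz constant of its gradient. Roulet and Harchaoui [11] estimate this constant for a deep network by a forward pass that uses a bound, a Lipschitz constant and a smoothness constant for each module. They note that the estimate is loose on trivial compositions, and they give no lower bound. Other curvature bounds for deep networks [3, 12, 14] refine the factors in such estimates, in part by using the actual weights, but they also sum one term per layer.

We identify the true worst case. A module typically contracts a perturbation at the points where it bends it, and a perturbation has only a fixed amount of length to lose along the chain. The layers therefore share one budget. The best allocation of this budget gives an upper bound at every width, and networks of width one attain it up to a constant.

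The loss of gradient norm in norm-constrained networks was studied by Anil, Lucas and Grosse [1], and a related length-preservation argument gives depth bounds in [15]. Distortion bounds that do not depend on the number of compositions are classical for maps of an interval [2]. To our knowledge, neither the depth-free bound for soft-plus networks nor the two-sided bounds below were known.

Sec. 2 introduces the curvature profile of a module. Sec. 3 gives matching bounds on the smoothness with respect to the input. Sec. 4 does the same for the parameters and derives a lower bound for gradient descent. Sec. 5 treats batch-normalization and approximation. All proofs are in the Appendix.

## 2 Problem formulation

### 2.1 Architecture

We consider chains
$$z_t=W_tx_{t-1}+b_t,\qquad x_t=a_t(z_t),\qquad t=1,\dots,\tau,$$
with output $f=x_\tau$ and parameters $u=(W_t,b_t)_{t\le\tau}$. Vectors and parameters carry the Euclidean norm, and $\|W\|$ is the operator norm. We assume $\|W_t\|\le R_t$ with $R_t>0$, and define the *gains*
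$$G_t=R_1\cdots R_t,\qquad G_0=1,\qquad G=(G_1,\dots,G_\tau).$$

The modules $a_t$ are scaled to be 1-Lipschitz. In the upper bounds of Sec. 3, $W_t$ may include convolutions and average pooling.

An *activation* is a non-affine function $\sigma\in C^1(\mathbb R)$, applied element-wise, that is $C^2$ outside a finite set and satisfies $\sup|\sigma'|=1$ and $L_\sigma=\sup|\sigma''|<\infty$. We evaluate $\sigma''$ only outside that set. Examples are tanh, soft-plus $\log(1+e^z)$, and ELU, which equals $z$ for $z\ge0$ and $e^z-1$ otherwise.

### 2.2 Layer-wise estimates

For $a_t=\sigma$, the global form of the estimate in [11, Cor. C.5] bounds the smoothness of $x_0\mapsto f$ by
$$L_\sigma\,G_\tau\|G\|_1. \tag{1}$$
Given bounds $\|x_t\|\le m_t$, the recursion of [11, Algo. 4] for $u\mapsto f$, run with the global constants of $\sigma$, reads
$$\bar\ell_t=R_t\bar\ell_{t-1}+m_{t-1}+1,\qquad \bar L_t=R_t\bar L_{t-1}+L_\sigma\bar\ell_t^{\,2}+2\bar\ell_{t-1}, \tag{2}$$
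with $\bar\ell_0=\bar L_0=0$.

### 2.3 Curvature profiles

**Definition 2.1.** Let $\omega:[0,1]\to\mathbb R_+$ be continuous, concave and non-decreasing. A 1-Lipschitz $C^2$ map $a$ has *profile* $\omega$ if, for all $z$ and all unit vectors $\xi$,
$$\|D^2a(z)[\xi,\xi]\|\le\omega\big(1-\|Da(z)\xi\|^2\big).$$
For a non-negative vector $g$ of any length, let
$$N_\omega(g)=\max\Big\{\sum_tg_t\,\omega(e_t):\ e_t\ge0,\ \sum_te_t\le1\Big\}.$$

For an activation we use the profile
$$\omega_\sigma(e)=\sup\big\{\mathbb E|\sigma''(Z)|:\ \mathbb E[1-\sigma'(Z)^2]\le e\big\},\qquad e>0,$$
where $Z$ ranges over random variables with finitely many values. We extend $\omega_\sigma$ to $0$ by continuity. It is concave, as one sees by mixing distributions, and $\omega_\sigma(1)=L_\sigma$. We write $N_\sigma$ for $N_{\omega_\sigma}$.

**Lemma 2.2.**

1. A map that acts on disjoint blocks of coordinates by maps of profile $\omega$ has profile $\omega$.
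2. Let $a$ be 1-Lipschitz and $C^3$, with $\|D^3a\|\le M$. If $a$ is scalar, or is the gradient of a convex function, then it has profile $\sqrt{2Me}$.

The second item covers the sigmoid, soft-max and batch-normalization modules of [11].

## 3 Smoothness with respect to the input

### 3.1 Optimal estimate

Let $\mathsf L_\sigma(R)$ be the supremum of the smoothness of $x_0\mapsto f$ over all networks with activation $\sigma$ and $\|W_t\|\le R_t$, with arbitrary widths and biases.

**Theorem 3.1.** If all modules have profile $\omega$, then $x_0\mapsto f$ is $G_\tau N_\omega(G)$-smooth. For every activation,
$$\tfrac14\,G_\tau N_\sigma(G)\ \le\ \mathsf L_\sigma(R)\ \le\ G_\tau N_\sigma(G).$$
The lower bound already holds at width one.

**Corollary 3.2.** The ratio $\mathsf L_\sigma(R)/G_\tau$ satisfies the following bounds.

| Activation | Lower bound | Upper bound | Order when all $R_t=1$ |
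|---|---|---|---|
| ELU | $\lVert G\rVert_1$ | $\lVert G\rVert_1$ | $\tau$ |
| tanh | $\lVert G\rVert_2/\sqrt8$ | $\sqrt2\,\lVert G\rVert_2$ | $\sqrt\tau$ |
| soft-plus | $\lVert G\rVert_\infty/4$ | $\lVert G\rVert_\infty/2$ | $1$ |
| $\sigma'=(1+\lvert z\rvert^q)^{-1}$, $q>1$ | $q\lVert G\rVert_q/16$ | $q\lVert G\rVert_q$ | $\tau^{1/q}$ |

The estimate (1) is exact for ELU. Hence no rule that uses only the Lipschitz and smoothness constants of the modules can improve it. On the other hand, when all $R_t=1$, Lemma 2.2 shows that (1) is too large by a factor $\Omega(\sqrt\tau)$ for every $C^3$ activation with a bounded third derivative.

The constraint sets of [11] bound the Frobenius norms of the weights. Under such bounds, the worst case is known exactly.

**Proposition 3.3.** Let $\sigma$ be a $C^2$ activation. Over all widths, all biases and all weights with $\|W_t\|_F\le R_t$, the supremum of the smoothness of $x_0\mapsto f$ equals $\sup_{z\in\mathbb R^\tau}\Phi(z)$, where
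$$\Phi(z)=G_\tau\sum_{t=1}^\tau G_t\,|\sigma''(z_t)|\prod_{s<t}\sigma'(z_s)^2\prod_{s>t}|\sigma'(z_s)|. \tag{3}$$
For soft-plus, this supremum is $\frac14G_\tau\|G\|_\infty$.

For soft-plus, the exact constant is thus (1) with the sum replaced by its largest term.

### 3.2 Dense and residual networks

The soft-plus bound extends to arbitrary skip connections and can use the actual weights. Write a feed-forward network as
$$z=Ux+Wy+b,\qquad y=\sigma(z),\qquad f(x)=Cx+Vy,$$
where $y$ lists all the neurons and $W$ is strictly lower triangular. The semidefinite Lipschitz certificate of Fazlyab et al. [4], with diagonal multipliers, consists of numbers $\ell$ and $T_i>0$ such that
$$\|C\xi+V\eta\|^2+2\sum_iT_i\,\eta_i\big((U\xi+W\eta)_i-\eta_i\big)\le\ell^2\|\xi\|^2\quad\text{for all }\xi,\eta. \tag{4}$$

**Proposition 3.4.** If $\sigma$ is soft-plus and (4) holds, then $f$ is $\ell^2/\sqrt{2\min_iT_i}$-smooth.

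For example, a residual block $x\mapsto x-W^\top\sigma(Wx+b)$ with $\|W\|^2\le2$, as in [9], satisfies
$$\|\xi-W^\top\eta\|^2+2\langle\eta,W\xi-\eta\rangle\le\|\xi\|^2.$$
These inequalities telescope to (4) with $\ell=T_i=1$. Any composition of such soft-plus blocks is therefore $1/\sqrt2$-smooth.

### 3.3 Higher-order derivatives

The same norms govern the derivatives of every order.

**Proposition 3.5.** Let $q=2$ for tanh and $q=\infty$ for soft-plus. For every $k\ge2$,
$$G_\tau\big(\|G\|_q/8\big)^{k-1}\le\sup\|D^kf(x_0)[\xi,\dots,\xi]\|\le4\,k!\,G_\tau\big(2\|G\|_q\big)^{k-1},$$
where the supremum is over all networks with $\|W_t\|\le R_t$, all inputs and all unit vectors $\xi$.

## 4 Optimization complexity

### 4.1 Smoothness with respect to the parameters

Consider fully connected layers with activation $\sigma$, under the bounds that enter (2):
$$\|W_t\|\le R_t,\qquad\|x_{t-1}\|\le m_{t-1},\qquad t=1,\dots,\tau. \tag{5}$$
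Set $\nu_t=(1+m_{t-1}^2)^{1/2}$ and $\chi=\max_t(R_t\nu_tL_\sigma)^{-1}$. Starting from $\ell_0=0$, define
$$\ell_t^2=R_t^2\ell_{t-1}^2+\nu_t^2,\qquad S_t=\frac{G_\tau}{G_t^2}\,N_\sigma(G_t,\dots,G_\tau),\qquad\Lambda=\max_t\ \ell_t^2S_t.$$

**Theorem 4.1.** Let $\sigma$ be any activation.

1. On any convex set of parameters where (5) holds, $u\mapsto f$ is $\ell_\tau$-Lipschitz and $4(1+\chi)\Lambda$-smooth.
2. There is a finite $m_*$, depending only on $\sigma$ and $(R_t)$, with the following property. If all $m_t\ge m_*$, some network satisfies (5) on a neighborhood of a parameter at which $\|D_u^2f\|\ge\Lambda/20$.

One can take $m_*=4$ for tanh and ELU, and $m_*=O(\log(2\tau))$ for soft-plus.

**Remarks.**

1. If $\chi\le1$ and all $m_t\ge m_*$, then $\Lambda$ is the worst-case smoothness under (5) up to absolute constants.
2. We always have $\bar L_\tau\le(1+\chi)\tau(\tau+1)\Lambda$. Under the conditions of the first remark, (2) can therefore be improved by at most a factor $O(\tau^2)$. Its exponential dependence on the weight bounds cannot be removed.
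3. If all $R_t=1$ and $m_t=m\ge1$, then $\Lambda\asymp m^2\tau^2\omega_\sigma(1/\tau)$, while (2) is of order $m^2\tau^3$. For $m\ge m_*$, the true order is thus $m^2\tau^2$ for ELU, $m^2\tau^{3/2}$ for tanh and $m^2\tau$ for soft-plus. Soft-plus realizes the largest possible improvement.

### 4.2 Convergence rate of gradient descent

A large smoothness constant might come from parameters that play no role in training. For tanh, we show that it is attained at a global minimizer and that it limits the step-size.

Let $\mathcal F_\tau$ be the class of objectives
$$F(u)=\frac\rho n\sum_{i=1}^n\mathcal L\big(y_if(x^{(i)},u)\big),\qquad\mathcal L(s)=\log(1+e^{-s}),$$
on the box $[-1,1]^{2\tau}$. Here $f$ is the tanh network of width one, $|x^{(i)}|\le1$, $y_i=\pm1$ and $0<\rho\le1$. If $u^+$ is the projected gradient step from $u$ with step-size $\gamma$, we call $u$ *$\varepsilon$-stationary* when $\|u^+-u\|\le\gamma\varepsilon$.

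**Theorem 4.2.** Let $\tau\ge16$.

1. Every $F\in\mathcal F_\tau$ is $24\tau^{3/2}$-smooth. With $\gamma=\tau^{-3/2}/24$, projected gradient descent finds an $\varepsilon$-stationary point in $O(\tau^{3/2}/\varepsilon^2)$ iterations.
2. Some $F\in\mathcal F_\tau$ with two samples has a global minimizer at which the Hessian has an eigenvalue of at least $\tau^{3/2}/29$.
3. If $\gamma\ge60\tau^{-3/2}$, the method has a cycle of length two on some $F\in\mathcal F_\tau$.
4. If $\gamma<60\tau^{-3/2}$, then for some $F\in\mathcal F_\tau$ and some initial point it needs at least $\tau^{3/2}/60$ iterations to find a $1/4$-stationary point.

The exponent $3/2$ is therefore optimal among constant step-sizes that converge on the whole class. We make no claim about other algorithms or about the dependence on $\varepsilon$.

The minimizer in item 2 lies in the product of unit balls used in [11, Sec. 5]. On that set, for tanh networks of any fixed width and inputs of norm at most one, the worst-case smoothness is $\Theta(\tau^{3/2})$, while (2) gives $\Theta(\tau^3)$.

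## 5 Application

### 5.1 Batch-normalization

Consider layers made of an affine map with $\|W_t\|\le R_t$, followed by batch-normalization with parameter $\epsilon$ on a batch of size $n\ge2$. In this subsection, set $G_t=R_1\cdots R_t\,\epsilon^{-t/2}$.

**Proposition 5.1.** The worst-case smoothness of this chain with respect to the input batch lies between $0.85\,G_\tau\|G\|_2/\sqrt n$ and $3\,G_\tau\|G\|_2/\sqrt n$.

When all $R_t=R$, the smoothness grows exponentially with depth for $\epsilon<R^2$, is of order $\sqrt{\tau/n}$ for $\epsilon=R^2$, and decays exponentially for $\epsilon>R^2$. Opposite effects of small and large $\epsilon$ were observed on upper estimates in [11]. Exponential growth of the Lipschitz constant of normalized networks is studied in [13].

### 5.2 Approximation by norm-constrained networks

Norm-constrained networks with monotone activations cannot represent the absolute value exactly [1]. Our estimates give quantitative obstructions at every width.

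**Corollary 5.2.** Let all $R_t=1$, let $\mu$ be a unit vector, and let $E=\sup_{|x|\le1}\big|\langle\mu,f(x)\rangle-|x|\big|$. For soft-plus, $E\ge3/8$ at every depth. For tanh, $\tau\ge1/(32E^2)$.

For comparison, the constant function $1/2$ has error $1/2$.

## References

[1] C. Anil, J. Lucas, R. Grosse. Sorting out Lipschitz function approximation. ICML, 2019.

[2] W. de Melo, S. van Strien. *One-Dimensional Dynamics*. Springer, 1993.

[3] T. Entesari, S. Sharifi, M. Fazlyab. Compositional curvature bounds for deep neural networks. arXiv:2406.05119, 2024.

[4] M. Fazlyab, A. Robey, H. Hassani, M. Morari, G. Pappas. Efficient and accurate estimation of Lipschitz constants for deep neural networks. NeurIPS, 2019.

[5] S. Ghadimi, G. Lan, H. Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Mathematical Programming* 155, 2016.

[6] G. Glaeser. Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier* 13, 1963.

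[7] N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. COLT, 2018.

[8] A. N. Kolmogorov. On inequalities between the upper bounds of the successive derivatives of an arbitrary function on an infinite interval. *Uchenye Zapiski MGU* 30, 1939.

[9] L. Meunier, B. Delattre, A. Araujo, A. Allauzen. A dynamical system perspective for Lipschitz neural networks. ICML, 2022.

[10] B. Muckenhoupt. Hardy's inequality with weights. *Studia Mathematica* 44, 1972.

[11] V. Roulet, Z. Harchaoui. An elementary approach to convergence guarantees of optimization algorithms for deep networks. arXiv:2002.09051, 2020.

[12] S. Singla, S. Feizi. Second-order provable defenses against adversarial attacks. ICML, 2020.

[13] A. Soleymani, R. Hosseinpourkhoshkbari, H. Daneshmand, P. Jaillet. On Lipschitz explosion in deep neural networks with normalization: consequences for optimization and adversarial robustness. arXiv:2611.08775, 2026.

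[14] S. Srinivas, K. Matoba, H. Lakkaraju, F. Fleuret. Efficiently training low-curvature neural networks. arXiv:2206.07144, 2022.

[15] Depth bounds for 1-Lipschitz neural networks. arXiv:2612.49038.

## Appendix A. Curvature profiles

**Proof of Lemma 2.2.** For item 1, let the unit vector $\xi$ have blocks $\xi_i$, let $a^i$ be the map on block $i$, and set $p_i=\|\xi_i\|^2$. The triangle inequality and Jensen's inequality give
$$\|D^2a[\xi,\xi]\|\le\sum_{i:\,p_i>0}p_i\,\omega\big(1-\|Da^i\xi_i\|^2/p_i\big)\le\omega\big(1-\|Da\,\xi\|^2\big).$$

For item 2, we use the inequality $\|\nabla\varphi\|^2\le2M\varphi$, valid for every non-negative $M$-smooth function $\varphi$ [6]. It follows by evaluating $\varphi$ after a gradient step with step-size $1/M$.

In the scalar case, apply it to $1\pm a'$. This gives $a''^2\le2M(1-|a'|)\le2M(1-a'^2)$.

If $a$ is the gradient of a convex function, apply it to $\varphi=1-\langle\xi,Da\,\xi\rangle$. Symmetry of the derivatives gives $\nabla\varphi=-D^2a[\xi,\xi]$. Since $0\preceq Da\preceq I$, we also have $\varphi\le1-\|Da\,\xi\|^2$. ∎

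**Activations that are not $C^2$.** Let $\sigma_h(z)=\mathbb E\,\sigma(z+hY)$, where $Y$ has a smooth, compactly supported density. Two applications of Jensen's inequality give
$$|\sigma_h''|\le\omega_\sigma(1-\mathbb E\,\sigma'^2)\le\omega_\sigma(1-\sigma_h'^2).$$
As $h\to0$, both $\sigma_h$ and $\sigma_h'$ converge uniformly, so the states and Jacobians of a fixed network converge locally uniformly. It therefore suffices to prove the upper bounds for $C^2$ activations of profile $\omega_\sigma$.

## Appendix B. Input smoothness proofs

Dots denote derivatives along a line $x_0+s\xi$ with $\|\xi\|=1$. They satisfy $\dot x_0=\xi$, $\ddot x_0=0$ and
$$\dot z_t=W_t\dot x_{t-1},\qquad\dot x_t=Da_t\,\dot z_t,\qquad\ddot x_t=Da_t\,W_t\ddot x_{t-1}+D^2a_t[\dot z_t,\dot z_t]. \tag{6}$$
For each vector $\mu$, the form $\langle\mu,D^2f\rangle$ is symmetric. The smoothness of $f$ is therefore the supremum of $\|\ddot x_\tau\|$ over $x_0$ and $\xi$.

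### B.1 Proof of Theorem 3.1

**Upper bound.** Set $p_t=\|\dot z_t\|^2/G_t^2$ and $q_t=\|\dot x_t\|^2/G_t^2$. Then
$$1=q_0\ge p_1\ge q_1\ge p_2\ge\dots\ge q_\tau\ge0.$$
The losses $e_t=p_t-q_t$ are thus non-negative and sum to at most one. If $p_t>0$, the profile gives
$$\|D^2a_t[\dot z_t,\dot z_t]\|\le G_t^2\,p_t\,\omega(e_t/p_t)\le G_t^2\,\omega(e_t).$$
The last step uses concavity, $\omega(0)\ge0$ and $p_t\le1$. If $p_t=0$, the left side vanishes. By (6),
$$\|\ddot x_t\|/G_t\le\|\ddot x_{t-1}\|/G_{t-1}+G_t\,\omega(e_t).$$
Summing over $t$ proves the first claim. The upper bound for activations follows from item 1 of Lemma 2.2.

**Lower bound.** Take width one and $W_t=\pm R_t$. Whatever the signs, the biases can give the pre-activations any prescribed values $z_1,\dots,z_\tau$ at $x_0=0$. The quantity $\dot z_t^2$ does not depend on the signs. Choose them successively so that the two terms of $\ddot x_t$ in (6) do not have opposite signs. Then
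$$|\ddot x_t|=R_t|\sigma'(z_t)|\,|\ddot x_{t-1}|+|\sigma''(z_t)|\,\dot z_t^2, \tag{7}$$
and so $|\ddot x_\tau|=\Phi(z)$, with $\Phi$ as in (3).

Fix $e_t>0$ with $\sum_te_t\le1$, and fix $0<\eta<1$. By the definition of $\omega_\sigma$, there are independent variables $Z_t$ with
$$\mathbb E\,\sigma'(Z_t)^2\ge1-e_t/2,\qquad\mathbb E|\sigma''(Z_t)|\ge(1-\eta)\,\omega_\sigma(e_t/2).$$
Expand $\mathbb E\,\Phi(Z)$ by independence, using $|\sigma'|\ge\sigma'^2$ and $\prod_s(1-e_s/2)\ge1/2$. Letting $\eta\to0$ gives
$$\sup\Phi\ \ge\ \frac{G_\tau}2\sum_tG_t\,\omega_\sigma(e_t/2). \tag{8}$$
Finally, $\omega_\sigma(e/2)\ge\omega_\sigma(e)/2$ by concavity. Taking the supremum over $(e_t)$ concludes the proof. ∎

### B.2 Proof of Corollary 3.2

Write $s=\sigma'(z)$ and $e=1-s^2$. If $|\sigma''|$ is bounded by a concave non-decreasing function of $e$, then so is $\omega_\sigma$, by Jensen's inequality. By Hölder's inequality, the maximum of $\sum_tG_te_t^{1-1/q}$ subject to $\sum_te_t\le1$ is $\|G\|_q$.

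**ELU.** We have $\omega_\sigma\le1$. As all $z_t\to0^-$, $\Phi(z)\to G_\tau\|G\|_1$.

**Tanh.** We have $\sigma''^2=4s^2e/(1+s)$. This is at most $2e$, and it is at least $e$ when $e\le1/2$. Hence $\omega_\sigma(e)\le\sqrt{2e}$ and $\omega_\sigma(e/2)\ge\sqrt{e/2}$ on $[0,1]$. Apply Theorem 3.1 and (8).

**Soft-plus.** We have $\sigma''=s(1-s)=es/(1+s)\le e/2$. For the lower bound, take $z_t=0$ at an index where $G_t$ is largest and send the other pre-activations to $+\infty$.

**Last row.** We have $|\sigma''|=q(1-s)^{1-1/q}s^{1+1/q}$ and $e/2\le1-s\le e$. So $|\sigma''|\le qe^{1-1/q}$, and $|\sigma''|\ge qe^{1-1/q}/4$ when $e\le1/2$. Conclude as for tanh. ∎

### B.3 Proof of Proposition 3.3

The lower bound is the width-one construction above. For the upper bound we remove one layer at a time, in the spirit of [7]. On $\mathbb R_+^2$, define
$$T_{t,z}(\alpha,\beta)=\big(R_t|\sigma'(z)|\,\alpha,\ \ R_t|\sigma'(z)|\,\beta+R_t^2|\sigma''(z)|\,\alpha^2\big).$$
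Set $\Psi_\tau(\alpha,\beta)=\beta$ and $\Psi_{t-1}=\sup_z\Psi_t\circ T_{t,z}$. Each $\Psi_t$ is a supremum of functions $A\alpha^2+B\beta$ with $A,B\ge0$. It is therefore convex, non-decreasing and zero at the origin. Also, $\Psi_0(1,0)=\sup\Phi$.

Let $P_t(w)=(|\langle w,\dot x_t\rangle|,|\langle w,\ddot x_t\rangle|)$. We show by induction that $\Psi_t(P_t(w))\le\Psi_0(1,0)$ for every unit vector $w$. The case $t=0$ follows from monotonicity.

Write row $i$ of $W_t$ as $R_tr_iv_i^\top$, with $\|v_i\|=1$, $r_i\ge0$ and $\sum_ir_i^2\le1$. Since $r_i^2\le r_i$, (6) gives the componentwise bound
$$P_t(w)\le\sum_i|w_i|\,r_i\;T_{t,z_{t,i}}\big(P_{t-1}(v_i)\big).$$
The coefficients $|w_i|r_i$ sum to at most one. By convexity,
$$\Psi_t(P_t(w))\le\max_i\Psi_{t-1}(P_{t-1}(v_i)),$$
which completes the induction. At $t=\tau$ we obtain $\|\ddot x_\tau\|\le\sup\Phi$.

For soft-plus, put $\pi_t=\prod_{s\le t}\sigma'(z_s)$. Since $\sigma''=\sigma'(1-\sigma')$,
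$$\Phi(z)=G_\tau\pi_\tau\sum_tG_t(\pi_{t-1}-\pi_t)\le G_\tau\|G\|_\infty\,\pi_\tau(1-\pi_\tau)\le\tfrac14G_\tau\|G\|_\infty.$$
The pre-activations chosen in B.2 approach this value. ∎

### B.4 Proof of Proposition 3.4

Let $J_i$ be the derivative of $f$ with respect to an additive perturbation of the output of neuron $i$. The chain rule gives
$$\ddot f=\sum_iJ_i\,\sigma''(z_i)\,\dot z_i^2.$$
Apply (4) with $\eta=\dot y$. Since $\sigma'(1-\sigma')=\sigma''$, we obtain $\sum_i2T_i\,\sigma''(z_i)\dot z_i^2\le\ell^2$.

Next apply (4) with $\xi=0$ and with $\eta$ the linearized response to a unit perturbation of neuron $i$. That is, $\eta_j=0$ for $j<i$, $\eta_i=1$, and $\eta_j=\sigma'(z_j)(W\eta)_j$ for $j>i$. Term $i$ of the sum in (4) contributes $-2T_i$, and all other terms are non-negative. Hence $\|J_i\|^2\le2T_i$. Since $\sigma''\ge0$,
$$\|\ddot f\|\le\sum_i\sqrt{2T_i}\,\sigma''(z_i)\dot z_i^2\le\ell^2\big/\sqrt{2\min_iT_i}.\qquad∎$$

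### B.5 Proof of Proposition 3.5

**Upper bound.** Let $r=1/(2\|G\|_q)$ and consider complex inputs with $\|\operatorname{Im}x_0\|\le r$.

Soft-plus is holomorphic on $|\operatorname{Im}z|<\pi$, where $|\operatorname{Im}\sigma(z)|=|\arg(1+e^z)|\le|\operatorname{Im}z|$. By induction, $\|\operatorname{Im}x_t\|\le\|\operatorname{Im}z_t\|\le G_tr\le1/2$.

Tanh is holomorphic on $|\operatorname{Im}z|<\pi/2$, where
$$|\operatorname{Im}\tanh(x+iy)|=\frac{|\sin2y|}{\cosh2x+\cos2y}\le\tan|y|.$$
Since $\tan(y)/y$ is increasing, $\|\operatorname{Im}x_t\|\le y_t$, where $y_0=r$ and $y_t=\tan(R_ty_{t-1})$. The inequality $\cot^2y\ge y^{-2}-1$ gives, by induction,
$$G_t^2/y_t^2\ \ge\ r^{-2}-\sum_{s=1}^tG_s^2\ \ge\ 3\|G\|_2^2.$$
This keeps $R_{t+1}y_t\le1/\sqrt3<\pi/2$, so the induction can continue.

In both cases, for unit vectors $\mu,\xi$ and real $x_0$, the function $g(\zeta)=\mu^\top f(x_0+\zeta\xi)$ is holomorphic near the disc $|\zeta|\le r$, and $|\operatorname{Im}g|\le2G_\tau r$ on it. The $k$-th Fourier coefficient of $\operatorname{Im}g$ on the boundary circle has modulus $r^k|g^{(k)}(0)|/(2\,k!)$. Hence $|g^{(k)}(0)|\le4\,k!\,G_\tau r^{1-k}$.

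**Lower bound.** By B.2, some network of width one has $\|f''\|_\infty\ge G_\tau\|G\|_q/5$, and $\|f'\|_\infty\le G_\tau$. Kolmogorov's inequality [8] states that, for a function $\varphi$ on $\mathbb R$ with $\varphi$ and $\varphi^{(n)}$ bounded,
$$\|\varphi'\|_\infty\le\tfrac\pi2\,\|\varphi\|_\infty^{1-1/n}\,\|\varphi^{(n)}\|_\infty^{1/n}.$$
Apply it with $\varphi=f'$ and $n=k-1$, and use $5\pi/2<8$. ∎

## Appendix C. Optimization complexity proofs

### C.1 Proof of Theorem 4.1

Put $\alpha_t=\nu_t/G_t$, $A_t=\sum_{s\le t}\alpha_s^2$ and $N_t=N_\sigma(G_t,\dots,G_\tau)$. Then $\ell_t^2=G_t^2A_t$ and $\Lambda=G_\tau\max_tA_tN_t$.

**Upper bound.** A perturbation $v_s$ of the parameters of layer $s$ moves $z_s$ by at most $\nu_s\|v_s\|$. To first order, it moves $z_t$ and $x_t$ by at most $G_t\alpha_s\|v_s\|$ for $t\ge s$. The Lipschitz bound follows from the Cauchy–Schwarz inequality.

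By Theorem 3.1, the map $z_t\mapsto f$ is $S_t$-smooth. It is also $(G_\tau/G_t)$-Lipschitz. For $s\le t$, the chain rule through $z_t$ gives
$$\|D_u^2f[v_s,v_t]\|\le\Big(S_t\,G_t\alpha_s\,\nu_t+\frac{G_\tau}{G_t}\,G_{t-1}\alpha_s\Big)\|v_s\|\|v_t\|=G_\tau\alpha_s\Big(\alpha_tN_t+\frac1{R_t}\Big)\|v_s\|\|v_t\|.$$
The second term comes from the product $W_tx_{t-1}$ and is absent when $s=t$. Since $N_t\ge G_tL_\sigma$, we have $1/R_t\le\chi\alpha_tN_t$. The block $(s,t)$ of the Hessian therefore has norm at most $(1+\chi)\Lambda K_{st}$, where
$$K_{st}=\alpha_s\alpha_t/A_{\max(s,t)}.$$

It remains to show that $\|K\|\le4$, which is a form of Hardy's inequality [10]. Let $p_s=\alpha_s/\sqrt{A_s}$. Comparison with integrals gives
$$(Kp)_t=\frac{\alpha_t}{A_t}\sum_{s\le t}\frac{\alpha_s^2}{A_s^{1/2}}+\alpha_t\sum_{s>t}\frac{\alpha_s^2}{A_s^{3/2}}\le2p_t+2p_t.$$
The matrix $K$ is symmetric with positive entries and $p$ is positive. Schur's test gives $\|K\|\le4$.

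**Lower bound.** Fix a small $\eta>0$. For each $k$, choose scalar pre-activations as follows.

- Choose $z_1,\dots,z_{k-1}$ with $\prod_{t<k}|\sigma'(z_t)|\ge1-\eta$.
- By B.1, choose $z_k,\dots,z_\tau$ so that the expression (3) for the map $z_k\mapsto f$ is at least $(1-\eta)S_k/4$.

Fix also $b$ with $\sigma(b)\ne0$. Let $m_*$ be four times the largest value of $|\sigma|$ at these finitely many points.

Now let $k$ attain the maximum in $\Lambda$. Each layer has one *carrier* neuron, with pre-activation $z_t$, connected only to the previous carrier by a weight $\pm R_t$. Each layer $t<\tau$ also has *idle* neurons with bias $b$, whose incoming and outgoing weights are zero. Since $|\sigma(b)|\le m_t/4$, their number can be chosen so that their outputs have norm in $[m_t/2,3m_t/4]$. Then $\|x_t\|<m_t$. The input has a carrier coordinate equal to $0$ and an idle coordinate equal to $m_0$.

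For $t\le k$, perturb the bias of the carrier and its weights from the idle neurons by a vector of norm $\alpha_t/\sqrt{A_k}$. The total perturbation has norm one and leaves the idle outputs constant. Aligning it with these outputs adds to $\dot z_t$ a term of magnitude at least $\nu_t\alpha_t/(2\sqrt{A_k})$, whose sign we are free to choose.

At each layer, first choose the sign of the carrier weight so that (7) holds. Then choose the sign of the added term so that it increases $|\dot z_t|$. We obtain $|\dot z_k|\ge(1-\eta)\ell_k/2$, and hence
$$|\ddot x_\tau|\ge\dot z_k^2\,(1-\eta)S_k/4\ge(1-\eta)^3\Lambda/16>\Lambda/20.$$
Shrinking the carrier weights slightly preserves the strict inequality and makes (5) hold on a neighborhood.

For tanh, $|\sigma|\le1$, so $m_*=4$ suffices. For ELU, take all $z_t$ near $0^-$ and $b=1$. For soft-plus, take $b=0$, take $z_t=0$ at an index $t\ge k$ where $G_t$ is largest, and take $z_t=\log(\tau/\eta)$ elsewhere. ∎

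**Remarks 2 and 3.** By the Cauchy–Schwarz inequality, $\bar\ell_t^{\,2}\le2t\,\ell_t^2$. Moreover,
$$2\bar\ell_{t-1}\le2\chi L_\sigma R_t\bar\ell_{t-1}\nu_t\le\chi L_\sigma\bar\ell_t^{\,2},\qquad L_\sigma G_\tau/G_t\le S_t.$$
Unrolling (2) gives $\bar L_\tau\le(1+\chi)\sum_t2t\,\ell_t^2S_t$, which proves Remark 2.

If all $R_t=1$, then $S_t=j\,\omega_\sigma(1/j)$ with $j=\tau-t+1$. This is at most $\tau\omega_\sigma(1/\tau)$, and it is at least half of that when $t=\lceil\tau/2\rceil$. Since $\ell_t^2=t(1+m^2)$, Remark 3 follows.

### C.2 Proof of Theorem 4.2

**Item 1.** Apply Theorem 4.1 with $R_t=m_t=1$. Then $\ell_t^2=2t$ and $S_t\le\sqrt{2\tau}$, and $\chi<1$ because $L_\sigma=4/(3\sqrt3)$. Since $|\mathcal L'|\le1$ and $0\le\mathcal L''\le1/4$, the smoothness of $F$ is at most
$$16\sqrt2\,\tau^{3/2}+\tau/2\le24\tau^{3/2}.$$
On an $L$-smooth objective with initial gap $\Delta$, projected gradient descent with step-size $1/L$ finds an $\varepsilon$-stationary point in $O(L\Delta/\varepsilon^2)$ iterations [5]. Here $\Delta\le\mathcal L(-1)-\mathcal L(1)=1$.

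**Item 2.** Take $\rho=1$ and the samples $(x,1)$ and $(-x,-1)$, with $x=1/(2\sqrt\tau)$. Since tanh is odd,
$$F(W,b)=\tfrac12\mathcal L\big(f(x,W,b)\big)+\tfrac12\mathcal L\big(f(x,W,-b)\big).$$
Let $u^*=(\mathbf 1,0)$, with all weights one and all biases zero.

The distance $d_t$ between the states of the two samples satisfies $d_t\le2\tanh(d_{t-1}/2)$. Convexity and monotonicity of $\mathcal L$ give $F\ge\mathcal L(d_\tau/2)$. All these inequalities are equalities at $u^*$, so $u^*$ is a global minimizer.

At $u^*$, the first sample has $0<x_t\le x$. Hence $\sigma'(z_t)=1-x_t^2\ge1-1/(4\tau)$, and any product of these slopes over distinct layers is at least $3/4$. From $\sigma(z)\ge z\,\sigma'(z)$ for $z\ge0$, we get $x_t\ge3x/4$.

Perturb every bias at rate $\tau^{-1/2}$, which is a unit direction. Then $\dot z_t\ge3t/(4\sqrt\tau)$. Since $\sigma''(z_t)=-2x_t\sigma'(z_t)$,
$$-\ddot f=\sum_t2x_t\,\dot z_t^2\prod_{s\ge t}\sigma'(z_s)\ \ge\ \Big(\frac34\Big)^4\tau^{-3/2}\sum_tt^2\ \ge\ \frac{27}{256}\,\tau^{3/2}.$$
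Finally, $\ddot F=\mathcal L'(f)\ddot f+\mathcal L''(f)\dot f^2$ and $\mathcal L'(f)\le-1/3$. So $\ddot F\ge9\tau^{3/2}/256>\tau^{3/2}/29$.

**Item 3.** For the same objective, $E(b)=F(\mathbf 1,b)$ is even. Let $b_\eta$ maximize $E$ on the sphere of radius $\eta$. Then $\nabla E(b_\eta)=\lambda_\eta b_\eta$ for some $\lambda_\eta$. By Taylor's formula, $\lambda_\eta$ tends to the largest eigenvalue of $\nabla^2E(0)$ as $\eta\to0$.

All the derivatives $\partial F/\partial W_t$ are negative at $u^*$. Fix $\eta<1$ small enough that they remain negative at $(\mathbf 1,\pm b_\eta)$ and that $\lambda_\eta\ge\tau^{3/2}/30$. Then $\rho=2/(\gamma\lambda_\eta)\le1$. On $\rho F$, the projection keeps the weights equal to one, and the gradient step exchanges $b_\eta$ and $-b_\eta$.

**Item 4.** Take $\rho=1$, the single sample $(0,1)$ and the initial point $u=0$. Only $b_\tau$ moves, because every other partial derivative has a factor $W_\tau=0$ or $x_{\tau-1}=0$. For $0\le b_\tau\le1/2$,
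$$-\frac{\partial F}{\partial b_\tau}=\frac{1-\tanh^2b_\tau}{1+e^{\tanh b_\tau}}\in[0.3,\,0.5].$$
Since $\gamma<1$, the projection is inactive at these points, so none of them is $1/4$-stationary. Each step increases $b_\tau$ by at most $\gamma/2$. Leaving this interval takes more than $1/\gamma>\tau^{3/2}/60$ iterations. ∎

## Appendix D. Application proofs

**Proof of Proposition 5.1.** Let $\Pi$ be the projection that centers a vector of $\mathbb R^n$, and let $g(y)=y/s$ with $s=(1+\|y\|^2)^{1/2}$. Batch-normalization acts on each feature as $z\mapsto a(\Pi z/\sqrt\epsilon)$, where $a(z)=\sqrt n\,g(z/\sqrt n)$. We absorb $\Pi/\sqrt\epsilon$ into the affine map.

We have $\|Dg\|\le1/s$, so $1-\|Dg\,\xi\|^2\ge\|y\|^2/s^2$ for every unit vector $\xi$. Let $\alpha$ and $\beta$ be the lengths of the components of $\xi$ parallel and orthogonal to $y$. Direct differentiation gives
$$\|D^2g[\xi,\xi]\|^2=\frac{\|y\|^2}{s^6}\Big(\big(3\alpha^2/s^2+\beta^2\big)^2+4\alpha^2\beta^2\Big)\le\frac{9\|y\|^2}{s^2}.$$
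Thus $a$ has profile $3\sqrt{e/n}$. Lemma 2.2 and Theorem 3.1 give the upper bound.

For the lower bound, take one feature, $W_t=R_t$ and a centered input. By induction on the depth,
$$f(x)=\frac{G_\tau\,x}{\sqrt{1+\|G\|_2^2\,\|x\|^2/n}}.$$
Its second derivative in the radial direction has norm
$$\frac{G_\tau\|G\|_2}{\sqrt n}\cdot\frac{3r}{(1+r^2)^{5/2}},\qquad r=\|G\|_2\|x\|/\sqrt n.$$
At $r=1/2$, the last factor exceeds $0.85$. ∎

**Proof of Corollary 5.2.** If $g=\langle\mu,f\rangle$ is $L$-smooth and $0<h\le1$, then
$$2h-4E\le g(h)+g(-h)-2g(0)\le Lh^2.$$
For soft-plus, take $L=1/2$ and $h=1$. For tanh, take $L=\sqrt{2\tau}$ and $h=1/L$. ∎
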